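# A Short Convergence Proof for Distributed Stochastic Gradient Descent with Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed training with stochastic gradient descent (SGD), the data are usually shuffled, split among the workers and read in order, so the mini-batch gradients are biased. Meng, Chen, Wang, Ma and Liu state a convergence rate for this procedure on strongly convex objectives, using transductive Rademacher complexity to control the bias at every iterate. Is such control needed? We show that it suffices to control the bias at the minimizer, where it is a sample mean of fixed vectors. First, for strongly convex losses, we obtain their rate, with a better dependence on the condition number, from one inequality and one telescoping sum. Second, for smooth and possibly non-convex losses, we obtain the rate with a constant that depends on the condition number. A hypothesis on the individual losses cannot be avoided: if strong convexity and smoothness are assumed only of their average, the theorem is false. Finally, the same proofs cover local shuffling with no loss in the rate.

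## 1 Introduction

SGD minimizes an empirical risk $F=\frac1n\sum_{i=1}^nf_i$ by following gradients of small batches of losses. With i.i.d. sampling, its analysis for strongly convex $F$ is short: expand the squared distance to the minimizer $w^*$, use unbiasedness, and sum.

In practice the data are shuffled, and unbiasedness is lost. Meng et al. [9] study this situation with $M$ workers, local mini-batch size $b$ and $S$ epochs. Their main theorem (Theorem 3.3 of [9]) concerns a strongly convex and smooth objective with condition number $\kappa$ and bounded gradients. It states that the output $w^S$ satisfies

$$
\mathbb E\|w^S-w^*\|^2\le\mathcal O\left(\min\left\{\frac{bM}{Sn},\ \frac{\kappa^2(bM)^2\log Sn}{(Sn)^2}+\frac{\kappa^2bM\log n}{Sn^2}\right\}+\frac{\log n}{n}\right).\tag{1}
$$

Their argument bounds the bias by a uniform convergence estimate and solves recursions within and across epochs. It then solves them again to reach the second term of the minimum.

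In this paper, we prove (1) by viewing a shuffled step as an *unbiased* step on the average of the losses not yet used in the epoch. If this average is strongly convex, the usual i.i.d. calculation applies. The only new term is its gradient at the fixed point $w^*$.

The hypotheses need care. The paper [9] states them for "the objective function" and does not say what the constant in (1) depends on. **With the hypotheses placed on $F$ alone, (1) is false**, even in dimension one. We therefore consider all the readings in which each of the two hypotheses applies to $F$ or to every $f_i$, and in which the constant may or may not depend on $\kappa$. We prove (1) in every one of these readings in which it is true, with the original algorithm and learning rate and for all $b$, $M$ and $S$.

First, if every $f_i$ is strongly convex and $F$ is smooth, (1) holds with a constant independent of $\kappa$. This is our main proof. It covers the regularized logistic regression tested in [9].

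Second, if $F$ is strongly convex and every $f_i$ is smooth, (1) holds with a constant depending on $\kappa$. Two counterexamples exclude the remaining readings.

Finally, both bounds hold unchanged for local shuffling, where [9] has an extra factor $M$.

## 2 Distributed SGD with shuffling and related work

### 2.1 Distributed SGD with shuffling

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be differentiable, with $n\ge2$. Put $m=bM$. An epoch has $T=n/m$ steps, where $T$ is an integer, and the run has $K=ST$ steps. All shuffles are uniform and independent.

**Algorithm 1.** Start from $w_1$. In each of the $S$ epochs:

1. *Global shuffling:* permute all the data and cut them into $M$ equal parts, one for each worker. *Local shuffling:* keep a fixed partition into $M$ equal parts and permute each part.
2. Perform $T$ steps. At step $k$, counted from the start of the run, every worker reads its next $b$ instances. With $g_k$ denoting the average of $\nabla f_i$ over these $m$ instances, set
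$$w_{k+1}=w_k-\eta_kg_k(w_k).$$

The output is $w^S=w_{K+1}$.

Let $j_k\in\{T,T-1,\dots,1\}$ be the number of steps left in the current epoch, including step $k$. The *remaining risk* $F_k$ is the average of the $mj_k$ losses that this epoch has not used before step $k$.

### 2.2 Related Work

Shamir [14] applied transductive Rademacher complexity to one pass of without-replacement SGD with linear predictors, and [9] follows his approach. Both observe that $\nabla F_k$ is the conditional mean of the next gradient, and both compare it with $\nabla F$ at the random iterate.

Nagaraj et al. [12] make this comparison by coupling two runs, for convex and smooth losses. Ahn et al. [1] and Li [7] build on that estimate to treat decreasing learning rates and any number of epochs. Liu [8] shows that reshuffling dominates i.i.d. sampling for convex and smooth losses. Yun et al. [17] give tight distributed rates when there are many epochs. See [3] for a survey.

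The closest short proof is that of Theorem 1 of Mishchenko et al. [10]. It assumes that every loss is both strongly convex and $\rho$-smooth, and that the learning rate is a constant at most $1/\rho$. It introduces moving limit points, applies a three-point identity for Bregman divergences, and estimates a "shuffling variance". The resulting rate, $\kappa/(nS^2)$ up to logarithms, is better than (1) for many epochs. It does not imply (1), whose last term is free of $\kappa$. Our main proof needs no auxiliary sequence, coupling or uniform convergence, and assumes smoothness only of $F$.

Several ingredients are borrowed. Measuring noise at the minimizer and absorbing the rest by co-coercivity is standard for i.i.d. SGD [11, 13] and is also used in [10]. Sherman et al. [15] use strong convexity of the remaining risk early in a pass, inside a stability argument. We take that observation from them for Theorem 3.5, and we use there the familiar view of an epoch as a perturbed gradient step [1, 5, 12]. Our counterexamples adapt the memorization constructions of [2, 4, 6, 16]. The step we have not found in earlier work is to apply the i.i.d. calculation directly to $F_k$, centered at $w^*$.

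## 3 Convergence analysis of distributed SGD with global shuffling

This section states the results and explains the ideas. Complete proofs are in the Appendix.

**Definition 3.1.** A differentiable function $\phi$ is *$\mu$-strongly convex* if $\phi-\frac\mu2\|\cdot\|^2$ is convex.

**Definition 3.2.** It is *$\rho$-smooth* if $\nabla\phi$ is $\rho$-Lipschitz.

We use one textbook fact [18, Theorem 2.1.5]. For convex differentiable $\phi$ on $\mathbb R^d$, $\rho$-smoothness is equivalent to each of the following inequalities holding for all $u,v$:

$$\phi(u)\le\phi(v)+\langle\nabla\phi(v),u-v\rangle+\tfrac\rho2\|u-v\|^2,\tag{2}$$

$$\|\nabla\phi(u)-\nabla\phi(v)\|^2\le\rho\,\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle.\tag{3}$$

**Assumption 1.** $\|\nabla f_i(w)\|\le B$ for all $i$, whenever $w$ is $w^*$ or a possible iterate.

In [9] this bound is required for all $w$, which no strongly convex $F$ on $\mathbb R^d$ can satisfy, so we use this weaker form. Throughout, $\kappa=\rho/\mu$, and the learning rate is that of [9], namely $\eta_k=2/(\mu k)$.

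### 3.1 The case of strongly convex losses

**Theorem 3.3.** *Suppose every $f_i$ is $\mu$-strongly convex, $F$ is $\rho$-smooth, and Assumption 1 holds. Then Algorithm 1 with global shuffling satisfies*

$$
\mathbb E\|w^S-w^*\|^2\le\frac{B^2}{\mu^2}\left(\min\left\{\frac{4bM}{Sn},\ \frac{32\kappa(8+\ln\kappa)(bM)^2}{(Sn)^2}\right\}+\frac{13+9\ln T}{n}\right).
$$

Since $8+\ln\kappa\le8\kappa$, this implies (1). The proof rests on the inequality

$$\langle\nabla F_k(w_k),w_k-w^*\rangle\ge\mu\|w_k-w^*\|^2+\langle\nabla F_k(w^*),w_k-w^*\rangle.$$

It holds for every outcome of the shuffle, so the dependence between $F_k$ and $w_k$ does not matter. The vector $\nabla F_k(w^*)$ has mean square at most $B^2/(mj_k)$, and averaging over an epoch gives the last term of the bound. The minimum comes from counting the steps whose learning rate is too large for smoothness to help.

**Corollary 3.4.** *Under the same hypotheses, if $S\ge bM\sqrt{\kappa(8+\ln\kappa)/n}$, then $\mathbb E\|w^S-w^*\|^2\le B^2(45+9\ln n)/(\mu^2n)$.*

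### 3.2 The case of smooth losses

Here the individual losses need not be convex.

**Theorem 3.5.** *Suppose $F$ is $\mu$-strongly convex, every $f_i$ is $\rho$-smooth, and Assumption 1 holds. Then Algorithm 1 with global shuffling satisfies*

$$
\mathbb E\|w^S-w^*\|^2\le C(\kappa)\frac{B^2}{\mu^2}\left(\frac{(bM)^2}{(Sn)^2}+\frac1{S^2n}\right),
$$

*where $C(\kappa)$ depends only on $\kappa$.*

Since $bM\le Sn$, this implies (1) with a constant depending on $\kappa$. The constant that our argument gives is far from polynomial in $\kappa$.

The idea is that $F_k$ stays strongly convex for a fraction $1/(6\kappa)$ of the first epoch, so the previous argument applies there. After that point the learning rates within each epoch have a bounded sum, and Lipschitz estimates suffice.

### 3.3 The remaining cases

**Proposition 3.6.** *Let $b=M=S=1$ and $\mu=1$, so that (1) asserts an error $\mathcal O(\log n/n)$.*

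*(a) For every $n\ge2$ there are infinitely differentiable losses on $\mathbb R$ with $F(w)=w^2/2$ and $B=5/2$ such that $|w^S-w^*|\ge1/4$ for every permutation.*

*(b) For every $n=q^3$ with integer $q\ge4$, there are convex losses with $F$ $1$-strongly convex and $B=6$ such that $\|w^S-w^*\|^2\ge n^{-2/3}$ for every permutation. These losses are $\rho$-smooth for some $\rho$ depending on $n$.*

*In both cases the gradient bound holds on a convex set containing $w^*$ and all possible iterates.*

The step of [9] that fails is the appendix lemma bounding the transductive Rademacher complexity of the class of all bounded vectors by $\mathcal O(B/\sqrt s+B/\sqrt u)$, for a split $n=s+u$. For the cube $[-B,B]^n$, that complexity equals $2B$.

### 3.4 Conclusions

These results settle (1) in all the readings considered.

| Strong convexity of | Smoothness of | Constant independent of $\kappa$ | Constant may depend on $\kappa$ |
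|---|---|---|---|
| every $f_i$ | $F$, or every $f_i$ | true (Theorem 3.3) | true (Theorem 3.3) |
| $F$ | every $f_i$ | false (Proposition 3.6(b)) | true (Theorem 3.5) |
| $F$ | $F$ | false (Proposition 3.6(a)) | false (Proposition 3.6(a)) |

## 4 Convergence rate of distributed SGD with local shuffling

**Theorem 4.1.** *For every fixed partition into $M$ equal parts, Theorems 3.3 and 3.5 hold for local shuffling with the same constants.*

**Discussion:** The strongly convex bound for local shuffling in [9] has $M\log n/n$ in place of $\log n/n$. At the fixed point $w^*$, the sampling errors of different workers are independent, and averaging them removes the factor $M$. For many epochs and a tuned constant learning rate, this gain is known from [17].

## 5 Conclusion

The rate (1) follows from the i.i.d. analysis of SGD, applied to the remaining risk, together with the variance of a sample mean. It requires a hypothesis on the individual losses, and either strong convexity or smoothness is enough. We have not treated the separate results of [9] on merely convex objectives, non-convex objectives or insufficient shuffling. We leave open whether $C(\kappa)$ in Theorem 3.5 can be made polynomial.

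## 6 Appendix

In Sections 6.1–6.3 we replace $f_i(w)$ by $\frac{\mu}{B^2}f_i(w^*+Bw/\mu)$. After this change of variables,

$$w^*=0,\qquad\mu=B=1,\qquad\rho=\kappa\ge1,\qquad\eta_k=2/k.$$

To return to the original variables, multiply squared distances by $B^2/\mu^2$. We write $\mathbb E_k$ for expectation given the mini-batches before step $k$. These determine both $w_k$ and $F_k$.

### 6.1 Relationship between shuffling and sampling

The following standard estimates say that sampling without replacement does not increase variance.

**Lemma 6.1.** *(i) $\mathbb E_kg_k(w_k)=\nabla F_k(w_k)$ and $\mathbb E_k\|g_k(w_k)\|^2\le\|\nabla F_k(w_k)\|^2+1/m$.*

*(ii) For fixed weights $c_l\ge0$ on the steps of one epoch, $\mathbb E\|\sum_lc_lg_l(0)\|^2\le\frac1m\sum_lc_l^2$. In particular, $\mathbb E\|\nabla F_k(0)\|^2\le1/(mj_k)$.*

*Proof:* Let $Y_1,\dots,Y_p$ be exchangeable random vectors with a constant sum, where $p\ge2$. After centering,
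$$0=\mathbb E\Big\langle Y_1,\sum_aY_a\Big\rangle=\mathbb E\|Y_1\|^2+(p-1)\mathbb E\langle Y_1,Y_2\rangle.$$
So their covariances are nonpositive, and the variance of a nonnegative combination is at most the sum of the variances of its terms.

Given the past, $g_k(w_k)$ is the mean of $m$ draws without replacement from the unused gradients at $w_k$, each of norm at most $1$. This proves (i).

In the same way, each $g_l(0)$ has mean $\nabla F(0)=0$ and variance at most $1/m$. The $T$ vectors $g_l(0)$ of an epoch are exchangeable with sum zero, and $\nabla F_k(0)$ is the mean of the last $j_k$ of them. This proves (ii). $\Box$

### 6.2 Convergence rate of global shuffling

#### 6.2.1 Strongly convex losses

Theorem 3.3 needs the next lemma only for $1$-strongly convex $F_k$. The slack is used in Section 6.2.2.

**Lemma 6.2.** *Suppose that for each $k\le N$, the function $F_k$ is always $\frac56$-strongly convex and $L_k$-smooth, where $L_k\ge1$ is not random. Let $\Lambda$ be the number of $k\le N$ with $k<8L_k$. Then*

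$$\mathbb E\|w_{N+1}\|^2\le\frac1{mN}\Big(4+9\sum_{k=1}^N\frac1{j_k}\Big)+\frac{4\Lambda}{N^2}.$$

*Proof:* Fix $k$ and write $w=w_k$, $\eta=2/k$, $h=\nabla F_k(0)$ and
$$P=\langle\nabla F_k(w)-h,w\rangle\ge\tfrac56\|w\|^2.$$
By Lemma 6.1(i),

$$\mathbb E_k\|w_{k+1}\|^2\le\|w\|^2-2\eta P-2\eta\langle h,w\rangle+\eta^2\|\nabla F_k(w)\|^2+\eta^2/m.\tag{4}$$

Let $\chi_k=1$ if $k<8L_k$, and $\chi_k=0$ otherwise. If $\chi_k=1$, we use $\|\nabla F_k(w)\|\le1$. If $\chi_k=0$, then $\eta\le1/(4L_k)\le1/4$, and (3) gives $\|\nabla F_k(w)\|^2\le2L_kP+2\|h\|^2$. In both cases,
$$\eta^2\|\nabla F_k(w)\|^2\le\tfrac\eta2\big(P+\|h\|^2\big)+\eta^2\chi_k.$$
Insert this and $-2\langle h,w\rangle\le\frac14\|w\|^2+4\|h\|^2$ into (4). Since $\frac32P\ge\frac54\|w\|^2$, we get
$$\mathbb E_k\|w_{k+1}\|^2\le(1-\eta)\|w\|^2+\tfrac92\eta\|h\|^2+\eta^2(1/m+\chi_k).$$
Take expectations and multiply by $k^2$. By Lemma 6.1(ii) and $k(k-2)\le(k-1)^2$,
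$$k^2\,\mathbb E\|w_{k+1}\|^2\le(k-1)^2\,\mathbb E\|w_k\|^2+\frac{9N}{mj_k}+\frac4m+4\chi_k.$$
Sum over $k\le N$ and divide by $N^2$. $\Box$

*Proof of Theorem 3.3:* Each $F_k$ is $1$-strongly convex. The function $TF-j_kF_k$ is $1/m$ times the sum of the used losses, so it is convex. Hence $j_kF_k$ inherits (2) from $TF$, and we may take $L_k=\kappa T/j_k$.

Apply Lemma 6.2 with $N=K$. We have $mK=Sn$ and $\sum_k1/j_k\le S(1+\ln T)$, so the first term is at most $(13+9\ln T)/n$.

It remains to count the steps with $kj_k<8\kappa T$. In the first epoch $k+j_k=T+1$, so such a step has $\min\{k,j_k\}<16\kappa$. In epoch $s+1$ we have $k>sT$, so such a step has $j_k<8\kappa/s$. Therefore
$$\Lambda\le32\kappa+\sum_{1\le s\le8\kappa}\frac{8\kappa}s\le8\kappa(8+\ln\kappa).$$
Together with $\Lambda\le K$, this gives both terms of the minimum. $\Box$

Corollary 3.4 follows because its condition makes the second term of the minimum at most $32/n$.

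#### 6.2.2 Smooth losses

*Proof of Theorem 3.5:* Write $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $\nu=n^{-1/2}$. The letter $C$ denotes numbers depending only on $\kappa$.

Each $g_l$ is $\kappa$-Lipschitz. So Lemma 6.1(ii) gives, for fixed weights $0\le c_l\le c/T$ on one epoch and any random vector $X$,

$$\Big|\sum_lc_lg_l(X)\Big|\le c\,(\nu+\kappa|X|).\tag{5}$$

*Movement within an epoch.* Suppose steps $p,\dots,k-1$ lie in one epoch and $\gamma:=2T/p\le12\kappa$. Comparing $g_l(w_l)$ with $g_l(w_p)$ and using (5),
$$|w_k-w_p|\le\gamma(\nu+\kappa|w_p|)+\frac{\kappa\gamma}T\sum_{l=p}^{k-1}|w_l-w_p|.$$
By induction on $k$,

$$|w_k-w_p|\le\Big(1+\frac{\kappa\gamma}T\Big)^{k-p}\gamma(\nu+\kappa|w_p|)\le C\gamma(\nu+|w_p|).\tag{6}$$

*The first epoch.* Let $N=\lceil T/(6\kappa)\rceil$ and $k\le N$. The function $j_kF_k$ equals $TF$ minus $k-1$ mini-batch averages, each $\kappa$-smooth. It is therefore strongly convex with parameter $T-(k-1)\kappa\ge5T/6$. As $j_k\le T$, the function $F_k$ is $\frac56$-strongly convex. It is also $\kappa$-smooth, and $j_k\ge5T/6$. Lemma 6.2 with $L_k=\kappa$ gives
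$$|w_{N+1}|^2\le\frac4{mN}+\frac{11}n+\frac{32\kappa}{N^2}\le C(\nu+1/T)^2.$$
By (6) with $p=N+1$, we also have $|w_{T+1}|\le C(\nu+1/T)$.

*Later epochs.* For $s\ge1$ put $p=sT+1$, $r_s=|w_p|$ and $\alpha=2/(s+1)$. Over the steps of epoch $s+1$ we have $\sum_lg_l=T\nabla F$. Hence
$$w_{p+T}=w_p-\alpha\nabla F(w_p)-\sum_l\Big(\eta_l-\frac\alpha T\Big)g_l(w_p)-\sum_l\eta_l\big(g_l(w_l)-g_l(w_p)\big).$$
Here $0\le\eta_l-\alpha/T\le2/(s^2T)$ and $\sum_l\eta_l\le\gamma\le2/s$. By (5) and (6), both sums have size at most $C(\nu+r_s)/s^2$ in the norm $|\cdot|$. Moreover,
$$\|w-\alpha\nabla F(w)\|\le\sqrt{1-2\alpha+\alpha^2\kappa^2}\,\|w\|\le(1-\alpha+\alpha^2\kappa^2/2)\|w\|.$$
Thus $r_{s+1}\le\frac{s-1}{s+1}r_s+C(\nu+r_s)/s^2$. Multiplying by $(s+1)^2$ gives
$$(s+1)^2r_{s+1}\le(1+C/s^2)\,s^2r_s+C\nu.$$
The product $\prod_s(1+C/s^2)$ converges, so $S^2r_S\le C(r_1+S\nu)\le C(1/T+S\nu)$. Therefore $r_S\le C(1/K+\nu/S)$, which is the claim. $\Box$

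### 6.3 Convergence rate of local shuffling

*Proof of Theorem 4.1:* The distribution of the shuffle entered only through Lemma 6.1. Under local shuffling, a mini-batch consists of $b$ draws without replacement from each of $M$ pools of equal size. This holds both unconditionally and, for the unused pools, given the past.

The batch mean is therefore unbiased for the mean over the union of the pools. Draws from one pool have nonpositive covariances, and draws from different pools are independent, so its variance is at most $1/m$. The $T$ mini-batches of an epoch are still exchangeable and still partition the data. Hence Lemma 6.1 holds unchanged. $\Box$

### 6.4 Counterexamples

In both examples $w_1=0$, $\eta_k=2/k$, and the iterate records which instances have been used.

*Proof of Proposition 3.6(a):* A *history* is a sequence $H$ of distinct indices from $[n]$. We assign a real number $p_H$ to each history, in order of length, starting from $p_\emptyset=0$.

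For $H$ of length $k-1<n$, choose $v^H\in\mathbb R^n$ with
$$\sum_iv_i^H=0,\qquad\Big|v_i^H-\mathbf 1_{i\in H}+\frac{k-1}n\Big|<\frac14\quad\text{for all }i.$$
For $i\notin H$, set $p_{Hi}=(1-2/k)p_H-(2/k)v_i^H$.

The admissible $v^H$ form a nonempty open subset of the hyperplane $\sum_iv_i=0$. A coincidence between two new points, or between a new point and an old one, confines $v^H$ to a proper affine subspace of that hyperplane. There are finitely many such subspaces, so we can make all the $p_H$ distinct.

Take infinitely differentiable functions $0\le\beta_H\le1$ with disjoint supports and $\beta_H(p_H)=1$. Summing over histories of length less than $n$, define
$$f_i(w)=\frac{w^2}2+\int_0^w\sum_Hv_i^H\beta_H(u)\,du.$$
Then $F(w)=w^2/2$, and the iterate after history $H$ is $p_H$.

We have $|v_i^H|\le5/4$ and $|w_2|\le1/2$. Each later iterate is a convex combination of the previous one and some $-v_i^H$. So all iterates lie in $[-5/4,5/4]$, where $|f_i'|\le5/2$.

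The index used at step $k$ is not in $H$, so $-v_i^H\ge(k-1)/n-1/4$. Therefore
$$k(k-1)w_{k+1}\ge(k-1)(k-2)w_k+2(k-1)\Big(\frac{k-1}n-\frac14\Big).$$
Summing over $k\le n$ gives $w_{n+1}\ge\frac{2n-1}{3n}-\frac14\ge\frac14$, while $w^*=0$. $\Box$

*Proof of Proposition 3.6(b):* Let $\mathcal J=\{J\subset[n]:q^2\le|J|<n\}$ and $w=(y,z)\in\mathbb R^n\times\mathbb R^{\mathcal J}$. Read $z_J$ as $0$ when $J\notin\mathcal J$. Define
$$\psi(w)=\max_{J\subseteq[n]}\Big\{z_J+n^{-4}\sum_{l\in J}(y_l-n^{-2})\Big\},$$
$$f_i(w)=\frac n2y_i^2-\frac{y_i}n+\sum_{J\in\mathcal J:\,i\in J}\frac n{2|J|}z_J^2+\psi(w).$$
Each $f_i$ is convex, and $F(w)=\frac12\|w\|^2-n^{-2}\sum_ly_l+\psi(w)$ is $1$-strongly convex.

*The trajectory.* Let $U_k$ be the set of indices used before step $k$. We claim that at $w_k$:

- $y_l=0$ for $l\notin U_k$, and $n^{-2}<y_l\le2/n$ for $l\in U_k$;
- $z_{U_r}=-2/r$ for $q^2<r<k$, and all other $z_J$ vanish.

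Suppose this holds up to some $k\le n$. Then the maximum defining $\psi(w_k)$ is attained only at $J=U_k$. The next index $i$ lies in no $J$ with $z_J\ne0$, so the quadratic term in $z$ has zero gradient.

Step $k$ therefore sets $y_i=2/(kn)\in[2n^{-2},2/n]$, lowers each $y_l$ with $l\in U_k$ by $2n^{-4}/k$, and sets $z_{U_k}=-2/k$ if $k>q^2$. The total decrease of any $y_l$ is at most $2n^{-3}<n^{-2}$. The claim follows by induction.

At the end of the epoch $\|z\|^2=\sum_{k=q^2+1}^n4/k^2$. For $q\ge4$, this gives $\frac3{2q}\le\|z\|\le\frac2q$.

*Smoothing.* Replace $\psi$ by its convolution with an infinitely differentiable radial probability density of small support. The new $\psi$ is convex, has a Lipschitz gradient, and is invariant under permutations of $[n]$. Its gradient is a convex combination of the slopes of the original affine pieces.

The algorithm evaluates gradients at finitely many possible points, and the original $\psi$ is affine near each of them. So for small enough support the trajectories do not change.

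*The minimizer.* The equation $\nabla F(w^*)=0$ gives $0\le y_l^*\le n^{-2}$ and $\sum_J|z_J^*|\le1$. By uniqueness and symmetry, $z_J^*$ depends only on $|J|$. Each cardinality occurring in $\mathcal J$ is shared by at least $n$ sets, so $|z_J^*|\le1/n$. Hence $\|z^*\|\le n^{-1/2}\le\frac1{2q}$, and
$$\|w_{n+1}-w^*\|\ge1/q=n^{-1/3}.$$

Finally, $w^*$ and all iterates lie in the convex set $\{0\le y_l\le2/n\text{ for all }l,\ \|z\|\le2/q\}$. On this set, the terms of $f_i$ in $y_i$, the quadratic term in $z$, and $\psi$ each have gradient norm at most $2$. Thus $B=6$ suffices. $\Box$
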